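# A Short Proof that Gross Substitutes Valuations Can Be Maximized in Logarithmically Many Rounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Kupfer, Qian, Balkanski and Singer proved that a monotone gross substitutes function can be maximized under a cardinality constraint, to within a factor $1-\mathcal O(\epsilon)$ in expectation, in $\mathcal O(\log(n)/\epsilon^3)$ adaptive rounds. We give a short proof of this theorem from the definitions. The algorithm behind the proof repeats one step: add a random batch of fixed size, then multiply the sampling weight of every element by its marginal contribution. It uses no thresholds and no estimate of the optimum, and each round queries only $\mathcal O(n)$ feasible sets. The analysis rests on the exchange property, a telescoping product and the AM–GM inequality.

## 1 Introduction

This paper revisits the parallel maximization of gross substitutes functions. These valuations are central to the theory of markets with indivisible goods [13], and they are unusually easy to optimize. Under a cardinality constraint $k$, the greedy algorithm guarantees a $1-1/e$ approximation for monotone submodular functions [16], but it is exact for gross substitutes. See [18] for a survey.

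Greedy needs $k$ sequential rounds of queries. Balkanski and Singer [5] initiated the study of this number of rounds, called *adaptivity*, in submodular maximization. It is now known that $\mathcal O(\log n)$ rounds suffice for a $1-1/e-\epsilon$ approximation on a ground set of size $n$ [3, 7, 10, 12]. The main theorem of Kupfer, Qian, Balkanski and Singer [15, Theorem 3] is that, for gross substitutes, $\mathcal O(\log(n)/\epsilon^3)$ rounds suffice for a $1-\mathcal O(\epsilon)$ approximation.

Their algorithm, GSAS, builds on adaptive sequencing [4]. It guesses the optimum and descends through a list of thresholds. At each threshold it repeatedly draws a random sequence, tests every candidate against every prefix, keeps a prefix and filters the candidates. The analysis treats the first threshold with a Chernoff bound and compares the later ones with a noisy greedy process. That process is in turn compared with exact greedy, whose optimality is quoted. A last step accounts for early termination.

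We know of no other published proof, although parts of this one can be replaced by other results. Oki and Sakaue [17] give a direct analysis of greedy with errors, and [8, 12] give other procedures for handling a single threshold. These replacements leave the thresholds, the filtering and the estimate of the optimum in place.

> *Is any of this machinery needed to reach a near-optimal solution in logarithmically many rounds?*

**Main results.** We show that it is not. Theorem 1 gives a $1-3\epsilon$ approximation in expectation in $\mathcal O(\log(n)/\epsilon^3)$ rounds, for all $n$ and $k$. As in [15], the bound on the rounds holds on every run, and only sets of size at most $k$ are queried. The complete proof is in Section 3 and quotes no result on gross substitutes beyond the definition.

The simplification comes from changing the algorithm. Since [15] states its theorem for GSAS, Appendix B also gives a short proof for that algorithm. We do not revisit the lower bounds of [15].

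### 1.1 Technical Overview

**The algorithm.** The algorithm runs in identical phases. A phase starts with unit weights, adds $r$ batches sampled in proportion to the weights, and multiplies each weight by the element's marginal contribution after each batch.

The key observation is that the factor by which the total weight changes is, in expectation, a lower bound on the gain per draw. The product of these factors telescopes. Comparing the final total weight with the weight of a single element shows that the average draw gains at least $n^{-1/r}$ times the largest marginal contribution left at the end of the phase. For gross substitutes, such largest marginal contributions add up to an upper bound on the optimum.

**Origins of the ideas.** Lemma 1 is a variant of the robustness theorem of Oki and Sakaue [17, Theorem 3.1], and its proof is a condensed form of their exchange argument. It is also close to [15, Lemma 5]. The idea of writing off the first $\epsilon k$ selections comes from the impatient greedy algorithm of [15].

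Comparing a total weight with a single weight is the standard multiplicative weights argument [1], here in the form used for buy-and-hold portfolios [6]. Alternating sampling with reweighting goes back to Clarkson [9], and Assadi [2] used it to simplify streaming algorithms for matching. When all marginal contributions are $0$ or $1$, our phase resembles sample-and-prune [14]. Other multiplicative updates appear in parallel algorithms for the multilinear relaxation [7, 11]. What we have not seen before is Lemma 2, in which the marginal contributions are themselves the multipliers and take the place of thresholds.

## 2 Preliminaries

Let $N$ be a set of $n\ge2$ elements, let $1\le k\le n$, and let $f:2^N\to\mathbb R_{\ge0}$ be monotone. We write $S+a$ and $S-a$ for adding and removing an element, and set
$$f_S(T)=f(S\cup T)-f(S),\qquad m(S)=\max_{a\in N}f_S(a),\qquad \mathtt{OPT}=\max_{|S|\le k}f(S).$$
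An algorithm is *$R$-adaptive* if its queries to $f$ form at most $R$ rounds of polynomial size, where each query depends only on answers from earlier rounds.

The monotone function $f$ is *submodular* if $f_S(a)\ge f_T(a)$ for all $S\subseteq T$ and $a\in N$. In that case $m(S)$ does not increase as $S$ grows. It is *gross substitutes* if it is submodular and has the following *exchange property*.¹ For all $X,Y\subseteq N$ and $a\in X\setminus Y$, either
$$f(X)+f(Y)\le f(X-a)+f(Y+a),\tag{1}$$
or there is $o\in Y\setminus X$ with
$$f(X)+f(Y)\le f(X-a+o)+f(Y+a-o).\tag{2}$$

¹ The definition in [15] also allows $o\in X\cap Y$. For such $o$, (2) implies (1) by monotonicity.

## 3 Reweighting Gives a Near Optimal Solution in $\mathcal O(\log n)$ Rounds

We first bound the optimum from above in terms of $m$. We then bound the gain of a phase from below in terms of $m$. The theorem follows by comparing the two bounds.

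### 3.1 Analysis of an Arbitrary Chain

This is the only step that uses the exchange property.

**Lemma 1.** *Let $f$ be monotone gross substitutes and let $0\le q\le k$. If $A_0\subseteq A_1\subseteq\dots\subseteq A_q$ and each step adds at most one element, then*
$$\frac qk\,\mathtt{OPT}\le f(A_0)+\sum_{i=0}^{q-1}m(A_i).$$

*Proof.* Let $A\subseteq A'$ be consecutive sets of the chain, and let $O$ be any nonempty set. We claim that some $o\in O$ satisfies
$$f_A(O)\le f_A(o)+f_{A'}(O-o).\tag{3}$$
If $f_A(O)\le f_{A'}(O)$, then every $o\in O$ works, since $f_{A'}(O)-f_{A'}(O-o)\le f_A(o)$ by submodularity. Otherwise $A'=A+a$ with $a\notin A$. If $a\in O$, then $o=a$ gives equality. If $a\notin O$, apply the exchange property to $X=A+a$ and $Y=A\cup O$. Inequality (1) says $f_A(O)\le f_{A'}(O)$, which we have excluded, and (2) rearranges to (3).

Now list an optimal set of size $k$ in any order. Let $O$ consist of the $q$ elements with the largest marginal contributions to their predecessors. Deleting the other elements cannot lower these contributions, so $f(O)\ge\frac qk\mathtt{OPT}$. Applying (3) along the chain removes the elements of $O$ one by one and gives
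$$f(O)\le f(A_0)+f_{A_0}(O)\le f(A_0)+\sum_{i=0}^{q-1}m(A_i).\qquad\square$$

Taking $A_0=\emptyset$ and $q=k$ shows, in particular, that greedy is optimal.

### 3.2 REWEIGHT Analysis

A phase adds $r$ batches of $b$ draws each. Draws are made with replacement, so a draw may be an element that is already in the solution.

---

**Algorithm 1** REWEIGHT$(S,b,r)$

1: $w(a)\leftarrow1$ for all $a\in N$
2: **repeat** $r$ times
3: &emsp; draw $b$ independent elements with probabilities proportional to $w$ (uniformly if $w\equiv0$)
4: &emsp; add them to $S$
5: &emsp; $w(a)\leftarrow w(a)\cdot f_S(a)$ for all $a\in N$
6: **return** $S$

---

**Lemma 2.** *Let $f$ be monotone submodular. The set $T$ returned by* REWEIGHT$(S,b,r)$ *satisfies*
$$\mathbb E[f(T)-f(S)]\ge br\cdot n^{-1/r}\,\mathbb E[m(T)].$$

*Proof.* Let $p_s$ be the distribution used in iteration $s$. Let $T_s$ and $W_s$ be the solution and the total weight after that iteration, with $W_0=n$. Line 5 gives
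$$W_s=\rho_sW_{s-1},\qquad\text{where }\ \rho_s=\sum_{a\in N}p_s(a)f_{T_s}(a).$$

Consider one draw of iteration $s$, and let $U$ consist of $S$ and all earlier draws. Given the earlier draws, its expected gain is $\sum_ap_s(a)f_U(a)$. On every run this sum is at least $\rho_s$, because $U\subseteq T_s$. Taking expectations and adding over all draws,
$$\mathbb E[f(T)-f(S)]\ge b\,\mathbb E[\rho_1+\dots+\rho_r].$$

An element that attains $m(T)$ has its weight multiplied by at least $m(T)$ in every iteration, because $T_s\subseteq T$. Hence $W_r\ge m(T)^r$. By the AM–GM inequality, on every run,
$$\frac{\rho_1+\dots+\rho_r}{r}\ge(\rho_1\cdots\rho_r)^{1/r}=\Big(\frac{W_r}{n}\Big)^{1/r}\ge n^{-1/r}\,m(T).\qquad\square$$

### 3.3 The Full Algorithm for Gross Substitutes

The algorithm runs as many phases as the constraint allows. Decreasing $\epsilon$ by a factor of at most two, we may assume that $1/\epsilon$ is an integer.

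---

**Algorithm 2** REPEATED REWEIGHT

1: $r\leftarrow\lceil\ln(n)/\epsilon\rceil$, &ensp; $b\leftarrow\lfloor\epsilon^2k/r\rfloor$, &ensp; $\ell\leftarrow br$
2: **if** $b=0$ **then return** the greedy solution
3: $S_0\leftarrow\emptyset$, &ensp; $J\leftarrow\lfloor k/\ell\rfloor$
4: **for** $j=1,\dots,J$ **do** $S_j\leftarrow$ REWEIGHT$(S_{j-1},b,r)$
5: **return** $S_J$

---

**Theorem 1.** *Let $f$ be monotone gross substitutes and let $0<\epsilon<1$. Algorithm 2 is $\mathcal O(\log(n)/\epsilon^3)$-adaptive, and each round queries at most $n+1$ sets, all of size at most $k$. Its output $S$ satisfies $|S|\le k$ and*
$$\mathbb E[f(S)]\ge(1-3\epsilon)\,\mathtt{OPT}.$$

*Proof.* If $b=0$, greedy takes $k<r/\epsilon^2$ rounds and is optimal by Lemma 1. So assume $b\ge1$.

*Adaptivity.* Each weight update is one round of at most $n+1$ queries. The number of updates is $Jr\le k/b\le2r/\epsilon^2=\mathcal O(\log(n)/\epsilon^3)$. There are $J\ell\le k$ draws, so the output is feasible. The last update of each phase is never used and can be skipped. All other updates precede some draw, so their queries are feasible too.

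*Approximation.* Let $F=\mathbb E[f(S_J)]$ and $g_j=\mathbb E[f(S_j)-f(S_{j-1})]$. Since $n^{1/r}\le e^\epsilon$, Lemma 2 gives
$$\ell\,\mathbb E[m(S_j)]\le e^\epsilon g_j.\tag{4}$$
We have $\ell\le\epsilon^2k$, so $J\ge1/\epsilon$. The numbers $g_j$ are nonnegative and sum to at most $F$. We can therefore fix an index $1\le h\le1/\epsilon$ with $g_h\le\epsilon F$.

Apply Lemma 1 with $q=k-h\ell\ge(1-\epsilon)k$ to the chain that starts at $S_h$, adds the later draws one at a time, and then stays at $S_J$. Since $q<(J-h+1)\ell$, the sets $A_0,\dots,A_{q-1}$ split into consecutive blocks $j=h,\dots,J$ of at most $\ell$ sets each, where every set in block $j$ contains $S_j$. Taking expectations and using (4),
$$
\begin{aligned}
(1-\epsilon)\,\mathtt{OPT}
&\le\mathbb E[f(S_h)]+\sum_{j=h}^J\ell\,\mathbb E[m(S_j)]\\
&\le e^\epsilon\Big(\mathbb E[f(S_h)]+\sum_{j=h}^Jg_j\Big)
=e^\epsilon(F+g_h)\le e^{2\epsilon}F.
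\end{aligned}
$$
Thus $F\ge(1-\epsilon)e^{-2\epsilon}\,\mathtt{OPT}\ge(1-3\epsilon)\,\mathtt{OPT}$. $\square$

Like GSAS, Algorithm 2 also obtains a $1-1/e-\mathcal O(\epsilon)$ approximation for every monotone submodular function (Appendix A). Neither appendix is needed for Theorem 1.

## A REPEATED REWEIGHT for Submodular Functions

**Theorem 2.** *If $f$ is monotone submodular, the output of Algorithm 2 has expected value at least $(1-1/e-\mathcal O(\epsilon))\,\mathtt{OPT}$.*

*Proof.* If $b=0$, this is the $1-1/e$ guarantee of greedy [16]. Otherwise let $\delta_j=\mathtt{OPT}-\mathbb E[f(S_j)]$ and $x=e^{-\epsilon}\ell/k$. Monotonicity and submodularity give $k\,m(S)\ge\mathtt{OPT}-f(S)$ for every $S$. So (4), which does not use the exchange property, yields $\delta_{j-1}-\delta_j\ge x\delta_j$. Since $x\le\epsilon^2$ and $Jx\ge e^{-\epsilon}(1-\epsilon^2)$,
$$\delta_J\le(1+x)^{-J}\,\mathtt{OPT}\le(1/e+\mathcal O(\epsilon))\,\mathtt{OPT}.\qquad\square$$

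## B A Short Proof for GSAS

Lemma 1 holds on every run and its left side is linear in $q$. It can therefore be applied from a random starting point. This removes the Chernoff bound and the auxiliary greedy processes from the analysis of GSAS.

**The algorithm of [15].** Assume $\mathtt{OPT}>0$ and $0<\epsilon\le1/2$. GSAS uses a value $t^\star$ with
$$\frac{\mathtt{OPT}}{(1+\epsilon)\epsilon k}\le t^\star\le\frac{\mathtt{OPT}}{\epsilon k}.$$
Since $\max_af(a)\le\mathtt{OPT}\le k\max_af(a)$, it suffices to run a geometric grid of guesses in parallel and keep the best output.

Starting from $S=\emptyset$, GSAS visits the thresholds $t=(1-\epsilon)^dt^\star$ for $d=0,\dots,\Delta-1$, where $\Delta=\lceil1/\epsilon^2\rceil$. At each threshold it sets $X=N\setminus S$ and repeats the following steps while $X\ne\emptyset$ and $|S|<k$.

1. Draw a uniformly random sequence $a_1,\dots,a_c$ of distinct elements of $X$, where $c=\min(k-|S|,|X|)$.
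2. Compute $X_u=\{a\in X:f_{S\cup\{a_1,\dots,a_{u-1}\}}(a)\ge t\}$ for $1\le u\le c$, and put $X_{c+1}=\emptyset$.
3. For the least $u$ with $|X_u|\le(1-\epsilon)|X|$, add $a_1,\dots,a_{u-1}$ to $S$ and replace $X$ by $X_u$.

We have adopted two conventions for boundary cases of the pseudocode in [15]. Elements already selected are not candidates, and the whole sequence is added if no $u\le c$ qualifies.

**Theorem 3** ([15]). *For monotone gross substitutes $f$,* GSAS *uses $\mathcal O(\log(n)/\epsilon^3)$ rounds, and its output has expected value at least $(1-7\epsilon)\,\mathtt{OPT}$.*

*Proof.* Each repetition takes one round and shrinks $X$ by a factor $1-\epsilon$. This gives $\mathcal O(\Delta\log(n)/\epsilon)$ rounds.

Let $A_i$ consist of the first $i$ selected elements, or all of them if there are fewer. Let $t_i$ be the threshold of the $i$th selection, with $t_i=0$ if there is none. As in [4], reveal each random sequence one element at a time. Whether $a_u$ is selected is decided before it is revealed. If it is selected, then $|X_u|>(1-\epsilon)|X|$ and $a_u$ is uniform on a subset of $X$ that contains $X_u$. Hence
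$$\mathbb E[f(A_i)-f(A_{i-1})\mid t_i]\ge(1-\epsilon)t_i.\tag{5}$$
Let $\tau$ be the number of selections at threshold $t^\star$, so that $i\le\tau$ exactly when $t_i=t^\star$. Summing (5) over these events gives $\mathtt{OPT}\ge(1-\epsilon)t^\star\,\mathbb E[\tau]$. Therefore $\mathbb E[\tau]\le3\epsilon k$.

When the algorithm leaves a threshold $t$ with $|S|<k$, every element has been selected or filtered out, so $m(S)<t$ by submodularity. The last threshold is at most $2\epsilon\,\mathtt{OPT}/k$, since $(1-\epsilon)^{\Delta-1}\le2e^{-1/\epsilon}\le2\epsilon^2$. Thus, for $\tau<i\le k$, whether or not there is an $i$th selection,
$$m(A_{i-1})\le\frac{t_i}{1-\epsilon}+\frac{2\epsilon\,\mathtt{OPT}}k.$$
Apply Lemma 1 to $A_\tau\subseteq\dots\subseteq A_k$, take expectations, and use (5) on the events $t_i\ne t^\star$:
$$(1-3\epsilon)\,\mathtt{OPT}\le\mathbb E[f(A_\tau)]+\frac{\mathbb E[f(A_k)-f(A_\tau)]}{(1-\epsilon)^2}+2\epsilon\,\mathtt{OPT}.$$
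It follows that $\mathbb E[f(A_k)]\ge(1-\epsilon)^2(1-5\epsilon)\,\mathtt{OPT}\ge(1-7\epsilon)\,\mathtt{OPT}$. $\square$
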